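# The Price of Forgetting Gradually: Index Policies for Nonstationary Stochastic Multiarmed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which ways of forgetting allow an index policy to be minimax optimal in the nonstationary stochastic Multi-Armed Bandit (MAB) problem with horizon $T$ and variation budget $V_T$. Past rewards are weighted by an arbitrary nonincreasing, integrable kernel. The index is any function that increases with the weighted mean of an arm and does not increase with its weighted count. For a fixed number of arms, we determine the best worst-case regret of such policies up to a constant factor, for every kernel and every time scale. The minimax order $V_T^{1/3}T^{2/3}$ is attainable if and only if the kernel has bounded support. Exponential discounting costs a factor of exact order $\ln^{1/3}(T/V_T)$, and power-law forgetting changes the exponent of $T$. Randomized indices, such as softmax and $\epsilon$-greedy, do not avoid these losses. The loss from discounting disappears, however, if arms are also replayed with probability proportional to their discounted counts. The resulting policy stores two numbers per arm and is order-optimal for any number of arms, even with heavy-tailed rewards.

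## I. Introduction

A decision-maker in a changing environment must decide how much weight to give to old evidence. Discarding it after a fixed time is one option. Letting its weight fade is often more convenient, since an exponentially weighted average can be updated without storing the data. In this paper, we quantify what fading memory costs when the decision-maker also chooses which evidence to collect.

The MAB problem with a variation budget is a standard model for this situation. Besbes, Gur and Zeevi [1] showed that, with $K$ arms, every policy has worst-case regret $\Omega((KV_T)^{1/3}T^{2/3})$. Upper Confidence Bound (UCB) policies are usually adapted to nonstationarity through a discount factor (D-UCB) or a sliding window (SW-UCB) [2], [3]. Other policies attain the minimax order up to logarithmic factors without knowing the budget [4], [5]. Here the budget is known, and our subject is the forgetting mechanism.

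Our starting point is the work of Wei and Srivastava [6]. They obtained the exact minimax order with resetting and sliding-window versions of MOSS [7], whereas their bound for D-UCB has an additional factor $\ln T$. They attributed this factor to the old samples that discounting never fully removes, but gave no lower bound showing that it is necessary. They also left open how to use discounting with heavy-tailed rewards while keeping its small memory [6, Remark 1]. Later analyses of discounted estimators, such as [8], are stated up to logarithmic factors. Heavy-tailed piecewise stationary problems have been treated by change-point detection [9].

The closest lower bounds that we know are due to Mendelson and Tadmor [10]. They exploit the inertia of empirical means to bound from below the regret of several specific policies, including SW-UCB, in environments with one change point. Their $T^{2/3}$ bound for SW-UCB concerns the standard bonus and a rectangular window. To our knowledge, the effect of the *shape* of the forgetting kernel on the best attainable regret has not been determined.

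The shape matters for the following reason. Suppose that the kernel has time scale $\tau$ and the policy loses $\epsilon$ per round. It can then maintain a weighted count of order at most $\epsilon\tau$ on an arm that looks clearly inferior. An arm that has just ceased to be the best has a count of order $\tau$. An index policy therefore regards this arm as well explored until all but a fraction $\epsilon$ of its history has faded. The arm can improve unnoticed throughout that delay.

Our contributions are the following.

- For every kernel, we design a UCB policy whose regret is bounded explicitly in terms of the tail of the kernel. Only second moments of the rewards are needed (Theorem 4).
- For fixed $K$, we prove a matching lower bound for all index policies, using rewards in $[0,1]$ (Theorem 5). This characterizes the minimax optimal kernels and gives the rates in Table I (Corollary 6). It also shows that the logarithmic factor in the D-UCB bound of [6] is necessary at the discount factor used there (Corollary 7).
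- We give a discounted policy outside the index class with regret $O((KV_T)^{1/3}T^{2/3})$ for heavy-tailed rewards (Theorem 9). This answers the question in [6, Remark 1].

**Table I.** Order of the worst-case regret under the best tuning, for fixed $K$.

| Kernel $w(u)$ | Policy | Regret |
|---|---|---|
| bounded support | best index policy | $V_T^{1/3}T^{2/3}$ |
| $2^{-u^2}$ | best index policy | $V_T^{1/3}T^{2/3}\ln^{1/6}(T/V_T)$ |
| $2^{-u}$ | best index policy | $V_T^{1/3}T^{2/3}\ln^{1/3}(T/V_T)$ |
| $\min(1,u^{-\alpha})$, $\alpha>1$ | best index policy | $V_T^{\frac{\alpha-1}{3\alpha-2}}T^{\frac{2\alpha-1}{3\alpha-2}}$ |
| $2^{-u}$ | UCB with replay | $V_T^{1/3}T^{2/3}$ |

Section II defines the problem and Section III collects background. Sections IV and V prove the upper and lower bounds. Section VI analyzes replay, and Section VII concludes.

## II. Problem Formulation

### A. Environments and Regret

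There are $K\ge2$ arms and $T$ rounds. In round $t$, a policy selects an arm $\varphi_t$ and observes $X_t^{\varphi_t}$. The rewards $X_t^k$ are independent and have means $\mu_t^k$. We work under the heavy-tailed assumption of [6].

**Assumption 1.** For all $k$ and $t$, $\mathbb E[(X_t^k)^2]\le1$.

This covers rewards in $[0,1]$ and, after rescaling, sub-Gaussian rewards with bounded means. Let
$$v_t:=\max_k|\mu_{t+1}^k-\mu_t^k|,\qquad \mu_t^*:=\max_k\mu_t^k,\qquad r_t^k:=\mu_t^*-\mu_t^k\in[0,2].$$
The *regret* is $R_T:=\mathbb E\sum_{t=1}^T r_t^{\varphi_t}$. The *worst-case regret* $R_{\rm worst}$ is its supremum over environments that satisfy Assumption 1 and $\sum_{t<T}v_t\le V_T$. Throughout, $2\le V_T\le T/K$.

### B. Kernels and Index Policies

A *kernel* is a nonincreasing integrable function $w:[0,\infty)\to[0,1]$ with $w(0)=1$ and $w(1)\ge1/2$. The last two conditions fix the units of weight and time. Given a *time scale* $\tau\in[1,T]$, write $w_j:=w(j/\tau)$. A sliding window corresponds to $w=\mathbf 1_{[0,1]}$. Discounting with factor $\gamma=2^{-1/\tau}$ corresponds to $w(u)=2^{-u}$.

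Rewards may be saturated at a level $B\in[1,\infty]$. Let $\operatorname{sat}(x,B):=\operatorname{sign}(x)\min(|x|,B)$ and $Y_s:=\operatorname{sat}(X_s^{\varphi_s},B)$. The weighted count, sum and mean of arm $k$ are
$$n_t^k:=\sum_{s<t}w_{t-1-s}\mathbf 1\{\varphi_s=k\},\qquad S_t^k:=\sum_{s<t}w_{t-1-s}\mathbf 1\{\varphi_s=k\}Y_s,\qquad \hat\mu_t^k:=\frac{S_t^k}{n_t^k}.$$
We call $t-1-s$ the *lag* of sample $s$ in round $t$.

An *index policy* selects an arm that maximizes $g(\hat\mu_t^k,n_t^k)$. Here $g$ is real-valued, strictly increasing in its first argument and nonincreasing in its second. An arm with count zero has index $+\infty$. The function $g$ and the level $B$ may depend arbitrarily on $w,\tau,K,T,V_T$, and ties may be broken by any nonanticipating rule. The D-UCB and SW-MOSS policies of [6] are examples.

A *randomized index policy* maximizes $g(\hat\mu_t^k,n_t^k,\xi_t^k)$, where $g(\cdot,\cdot,\xi)$ has the same monotonicity for every $\xi$. The vector $(\xi_t^1,\dots,\xi_t^K)$ is drawn afresh in each round from a fixed exchangeable distribution. Softmax is obtained by adding Gumbel noise. For $\epsilon$-greedy, take $g=\arctan\hat\mu+\pi\xi$, where $\xi_t$ is a uniformly random coordinate vector with probability $\epsilon$ and is zero otherwise.

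Our bounds involve the tail of the kernel within the horizon,
$$W(h):=\int_{h/\tau}^{T/\tau}w(u)\,du\quad(0\le h\le T),\qquad W(h):=0\quad(h>T),$$
through the quantity
$$\Psi_K(\tau):=T\sqrt{K/\tau}+\min_{h\ge0}\big\{V_Th+KT\,W(h)\big\}.\tag{1}$$
Its three terms account for sampling noise, for drift during the last $h$ rounds, and for the weight left on older samples. We write $\Psi_1$ for (1) with $K$ replaced by $1$, so that $\Psi_1\le\Psi_K\le K\Psi_1$.

## III. Preliminaries

### A. Minimax Regret and the Known Bound for Discounting

**Lemma 1 (Minimax lower bound [1]).** *There is an absolute constant $c>0$ such that, for $K\ge2$ and $V_T\in[1/K,T/K]$, every policy has regret at least $c(KV_T)^{1/3}T^{2/3}$ in some environment with rewards in $[0,1]$ and variation at most $V_T$.*

For sub-Gaussian rewards and the discount factor
$$\gamma=1-K^{-1/3}(T/V_T)^{-2/3},\tag{2}$$
the worst-case regret of D-UCB is $O((KV_T)^{1/3}T^{2/3}\ln T)$ [6, Theorem 6]. We use this result only for comparison.

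### B. Elementary Properties of Kernels

Let $\omega:=1+\int_0^\infty w$. Unless stated otherwise, $c$ and $C$, with or without subscripts, denote positive constants that depend only on $\omega$. We have $w_j\ge1/2$ for $j\le\tau$. Comparison with integrals gives, for $a>0$ and $h\ge0$,
$$\sum_{j\ge0}w_j\le\omega\tau,\qquad \sum_{\ell\ge1}w_{\ell a}\le\frac{\omega\tau}{a},\qquad \sum_{h+1<j\le T}w_j\le\tau W(h).\tag{3}$$
Since $\tau\le T$, we also have
$$W(h)\ge1/4\quad\text{for }h\le\tau/2.\tag{4}$$

## IV. A UCB Policy for an Arbitrary Kernel

For a finite saturation level $B$ and a parameter $D\ge0$, consider the index
$$g_t^k:=\frac{S_t^k+4B+D}{n_t^k}.\tag{5}$$
The term $4B$ compensates for noise, and $D$ compensates for old samples. Bonuses inversely proportional to the count have been used for stationary problems [11], [12]. Truncated and saturated means for heavy tails appear in [13], [14]. We keep $B$ fixed, so a sample never has to be saturated again.

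> **Algorithm 1: Kernel UCB**
>
> **Input:** $w$, $\tau$, $V_T$ and $T$.
>
> **Set:** $B=\max(1,\sqrt{\tau/K})$ and $D=2\tau W(h)$, where $h$ attains the minimum in (1).
>
> In each round $t$, pick an arm that maximizes (5).

### A. Concentration of the Weighted Sums

Partition the horizon into epochs $\mathcal T_1,\dots,\mathcal T_N$ of length $\lceil\tau\rceil$, the last possibly shorter. Then $N\le2T/\tau$. Let $\bar\mu_s^k:=\mathbb E[\operatorname{sat}(X_s^k,B)]$. Assumption 1 gives
$$|\bar\mu_s^k-\mu_s^k|\le\mathbb E\big[|X_s^k|\mathbf 1\{|X_s^k|>B\}\big]\le1/B.$$
Moreover, $\operatorname{sat}(X_s^k,B)-\bar\mu_s^k$ is bounded by $2B$ in absolute value and has variance at most $1$. Define
$$Z_t^k:=\sum_{s<t}w_{t-1-s}\mathbf 1\{\varphi_s=k\}(Y_s-\bar\mu_s^k),\qquad U_t^k:=\frac{(-Z_t^k-4B)^+}{n_t^k},$$
with the convention $0/0=0$.

**Lemma 2.** *Under any policy,*

*(i) $\mathbb E[U_t^k]\le1/(4B)$ for every fixed $k$ and $t$;*

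*(ii) $\sum_k\mathbb E\max_{t\in\mathcal T_i}|Z_t^k|\le4\sqrt{(\omega+1)K\tau}$ for every epoch $\mathcal T_i$.*

*Proof.* (i) Let $\psi(\lambda):=(e^{2B\lambda}-1-2B\lambda)/(4B^2)$ for $\lambda\ge0$. By Bennett's moment bound, a centered variable $z$ with $|z|\le2B$ and variance at most $1$ satisfies $\mathbb Ee^{-\lambda z}\le e^{\psi(\lambda)}$. Convexity gives $\psi(a\lambda)\le a\psi(\lambda)$ for $a\in[0,1]$. For fixed $t$, the coefficient $w_{t-1-s}\mathbf 1\{\varphi_s=k\}$ is determined before the reward of round $s$ is drawn. Successive conditioning therefore yields
$$\mathbb E\exp\big(-\lambda Z_t^k-\psi(\lambda)n_t^k\big)\le1.$$
Given $x>0$, choose $2B\lambda=\ln(1+4Bx)$. Since $e^y-1-y\le y(e^y-1)/2$ for $y\ge0$, we have $\psi(\lambda)\le\lambda x$. By Markov's inequality,
$$\mathbb P(U_t^k>x)\le e^{-4B\lambda}=(1+4Bx)^{-2}.$$
Integrating over $x$ proves (i).

(ii) Put $p_\ell:=w_{\ell-1}-w_\ell\ge0$ for $\ell\ge1$. Then $\sum_\ell p_\ell=1$, $\sum_\ell\ell p_\ell\le\omega\tau$, and
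$$Z_t^k=\sum_{\ell\ge1}p_\ell\sum_{s=\max(1,t-\ell)}^{t-1}\mathbf 1\{\varphi_s=k\}(Y_s-\bar\mu_s^k).$$
Fix $\ell$. As $t$ ranges over $\mathcal T_i$, the inner sum is a difference of two values of one martingale, which runs over a fixed interval of at most $\ell+\tau$ rounds. Let $a_k$ be the expected number of pulls of arm $k$ in this interval. Doob's $L^2$ inequality bounds the expected maximum absolute value of the inner sum by $4\sqrt{a_k}$. Since $\sum_k\sqrt{a_k}\le\sqrt{K(\ell+\tau)}$, averaging over $\ell$ and applying Jensen's inequality proves (ii). ∎

### B. Regret Analysis

Let $d(s,t):=\max_k|\mu_s^k-\mu_t^k|$, so that $d(s,t)\le\min(2,\sum_{u=s}^{t-1}v_u)$. Fix a best arm $\kappa_t$ for each round $t$, and define
$$G_t^k:=\sum_{s<t}w_{t-1-s}\mathbf 1\{\varphi_s=k\}\,d(s,t),\qquad b_t:=\frac{(G_t^{\kappa_t}-D)^+}{n_t^{\kappa_t}},$$
$$\Gamma:=\sum_{j=0}^Tw_j\min\{(1+j/\tau)V_T,\;4T/\tau\}.$$
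Thus $b_t$ bounds the part of the best arm's drift bias that $D$ does not cover. The next lemma places no restriction on the policy, which will let us reuse it in Section VI.

**Lemma 3.** *Let $K\le\tau\le T$, $B=\sqrt{\tau/K}$ and $D\ge0$. For any policy, let $\mathcal M$ be the set of rounds in which the selected arm maximizes (5). Then*
$$\mathbb E\sum_{t\in\mathcal M}r_t^{\varphi_t}\le C\Big(T\sqrt{K/\tau}+\tau V_T+\frac{KTD}{\tau}+\Gamma+\sum_{t=1}^T\mathbb E[b_t]\Big).$$

*Proof.* We proceed in three steps.

**Step 1:** We first compare indices. The definitions give
$$|S_t^k-n_t^k\mu_t^k-Z_t^k|\le n_t^k/B+G_t^k.\tag{6}$$
Hence $g_t^{\kappa_t}\ge\mu_t^*-1/B-U_t^{\kappa_t}-b_t$. Set $e_t:=2/B+U_t^{\kappa_t}+b_t$. If arm $k$ maximizes (5), a second use of (6) gives
$$n_t^k(r_t^k-e_t)\le4B+D+|Z_t^k|+G_t^k.\tag{7}$$
This also holds when $n_t^k=0$.

**Step 2:** Fix an epoch $\mathcal T_i$. Let $V_i$ be the sum of $v_u$ over $u$ with $u,u+1\in\mathcal T_i$, and let $\Delta_k:=\min_{t\in\mathcal T_i}r_t^k$. Then $r_t^k\le\Delta_k+2V_i$ throughout the epoch.

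As in the analysis of MOSS [7], we separate the rounds in which the best arm is underestimated. If $e_t\ge\Delta_{\varphi_t}/2$, we bound $\Delta_{\varphi_t}$ by $2e_t$. Let $N_k$ be the number of remaining rounds of $\mathcal M\cap\mathcal T_i$ in which arm $k$ is selected. In the last of these, $n_t^k\ge(N_k-1)/2$ and $r_t^k-e_t\ge\Delta_k/2$. Thus (7) implies
$$N_k\Delta_k\le2+4\Big(4B+D+\max_{t\in\mathcal T_i}|Z_t^k|+\max_{t\in\mathcal T_i}G_t^k\Big).$$
Consequently,
$$\sum_{t\in\mathcal M\cap\mathcal T_i}r_t^{\varphi_t}\le4\tau V_i+2\sum_{t\in\mathcal T_i}e_t+K(2+16B+4D)+4\sum_k\Big(\max_{t\in\mathcal T_i}|Z_t^k|+\max_{t\in\mathcal T_i}G_t^k\Big).\tag{8}$$

**Step 3:** Let $t_i$ be the first round of $\mathcal T_i$. For $s<t_i$ and $t\in\mathcal T_i$,
$$w_{t-1-s}\,d(s,t)\le w_{t_i-1-s}\big(d(s,t_i)+V_i\big).$$
For $t_i\le s<t$, the left side is at most $V_i$. Each sample belongs to one arm, so
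$$\sum_k\max_{t\in\mathcal T_i}G_t^k\le\sum_{j=0}^{t_i-2}w_j\,d(t_i-1-j,t_i)+(\omega+1)\tau V_i.$$
For fixed $j$, the sum of $d(t_i-1-j,t_i)$ over epochs is at most $2N\le4T/\tau$. It is also at most $(1+j/\tau)V_T$, because each $v_u$ is counted for at most $1+j/\tau$ epochs. The preceding display therefore sums over epochs to at most $\Gamma+(\omega+1)\tau V_T$.

Now sum (8) over epochs and apply Lemma 2, noting that $\kappa_t$ is deterministic. Each of $T/B$, $NK$, $NKB$ and $N\sqrt{K\tau}$ is at most $2T\sqrt{K/\tau}$, which proves the lemma. ∎

**Theorem 4.** *For every kernel and every $\tau\in[1,T]$, Kernel UCB satisfies*
$$R_{\rm worst}\le C\,\Psi_K(\tau).$$

*Proof.* If $\tau<K$ or $h\le\tau/2$, then $\Psi_K(\tau)\ge T/2$ by (1) and (4), and the claim follows from $R_T\le2T$.

Otherwise, we apply Lemma 3. By (3), samples with lag above $h+1$ contribute at most $2\tau W(h)=D$ to $G_t^{\kappa_t}$. Hence $b_t\le\sum_{t-h-2\le u<t}v_u$ and $\sum_tb_t\le(h+2)V_T$. Splitting $\Gamma$ at the same lag gives
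$$\Gamma\le\omega(\tau+h+1)V_T+4TW(h).$$
Since $KTD/\tau=2KTW(h)$ and $1\le\tau\le2h$, every term in Lemma 3 is at most $C\Psi_K(\tau)$. ∎

## V. Lower Bounds for Index Policies

### A. A Bound for Every Kernel and Every Index

We now show that no choice of index avoids any of the three terms in (1). The construction uses the inertia of empirical means, as in [10], and places a change where an arm is rarely sampled, as in [3]. Because the index is arbitrary, we first use the policy's own regret to limit how much it can explore.

**Theorem 5.** *Fix a kernel and $\tau\in[1,T]$. Let $R$ be the supremum of $R_T$ over environments with rewards in $[0,1]$ and variation at most $V_T$. Every index policy satisfies*
$$R\ge c\,\Psi_1(\tau).$$
*Every randomized index policy satisfies*
$$R\ge c\min\{\Psi_1(\tau),\;T/\ln(eT/V_T)\}.$$

*Proof.* We treat both cases together, in five steps. Saturation has no effect on rewards in $[0,1]$. Put
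$$\epsilon:=R/T,\qquad T_0:=\lceil T/2\rceil,\qquad \Lambda:=\sum_{j=0}^{T_0-1}w_j\ge\tau/4.$$
The total count $\sum_kn_t^k$ is at most $\Lambda$ for $t\le T_0$ and at least $\Lambda$ for $t>T_0$. There are at least $T/3$ rounds after $T_0$.

In Steps 1 and 2, let $o_t:=\sum_{k\ne1}n_t^k$, and let $\bar N$ be the expected number of pulls of arms other than arm $1$. By (3),
$$\sum_t\mathbb E[o_t]\le\omega\tau\bar N.\tag{9}$$

**Step 1:** We show that
$$\epsilon\ge c_1/\sqrt\tau.\tag{10}$$
Let arm $1$ pay $1/2+\Delta+\zeta_t/4$, where the $\zeta_t$ are independent uniform signs and $\Delta=1/(48\omega\sqrt\tau)$. Let all other arms pay $1/2$. For $t>T_0$, define
$$H_t:=\sum_{s<t}w_{t-1-s}\zeta_s,\qquad H_t':=\sum_{s<t}w_{t-1-s}\mathbf 1\{\varphi_s\ne1\}\zeta_s.$$
We have $\mathbb EH_t^2\ge\tau/8$ and $\mathbb EH_t^4\le3(\mathbb EH_t^2)^2$. The Paley–Zygmund inequality gives $\mathbb P(H_t^2\ge\tau/32)\ge3/16$. By symmetry, $\mathbb P(H_t\le-\sqrt\tau/6)\ge3/32$.

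The summands of $H_t'$ are martingale differences, so $\mathbb E(H_t')^2\le\mathbb E[o_t]$. By Markov's inequality, the event
$$\{H_t\le-\sqrt\tau/6,\quad |H_t'|<\sqrt\tau/12,\quad o_t<\tau/8\}$$
has probability at least $3/32-152\,\mathbb E[o_t]/\tau$. On this event, $n_t^2<n_t^1$ and
$$n_t^1(\hat\mu_t^1-1/2)=\Delta n_t^1+(H_t-H_t')/4<0.$$
If $n_t^2=0$, arm $1$ is not selected. Otherwise, it can be selected only if $g(\frac12,n_t^2,\xi_t^1)>g(\frac12,n_t^2,\xi_t^2)$. By exchangeability, this has conditional probability at most $1/2$.

Summing over $t>T_0$ and using (9), we get $\bar N\ge T/64-76\omega\bar N$. Since $R\ge\Delta\bar N$, (10) follows.

From now on, assume $\epsilon\le\epsilon_0$, where $\epsilon_0>0$ is a sufficiently small constant depending only on $\omega$. In the randomized case, assume further that $\epsilon\le\epsilon_0/\ln(eT/V_T)$. If these assumptions fail, the theorem holds because $\Psi_1(\tau)\le\omega T$. None of the constants below depends on $\epsilon_0$. By (10), we may assume $\tau\ge4$.

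**Step 2:** We show that an inferior arm with a sufficiently large count is rarely preferred. Set $\theta:=120\omega\epsilon\tau\le\Lambda/2$ and
$$p:=\mathbb P\big(g(0.3,\theta,\xi_t^1)\ge g(0.4,\Lambda-\theta,\xi_t^2)\big).$$
Let arm $1$ always pay $0.4$ and the other arms always pay $0.35$, so that $\bar N\le20R$.

If $t>T_0$ and $o_t\le\theta$, then $n_t^1\ge\Lambda-\theta$ and $n_t^2\le\theta$. The index of arm $1$ is then at most $g(0.4,\Lambda-\theta,\xi_t^1)$, and that of arm $2$ is strictly greater than $g(0.3,\theta,\xi_t^2)$. So an arm other than arm $1$ is selected with conditional probability at least $p$. By (9) and Markov's inequality,
$$20R\ge\bar N\ge p\Big(\frac T3-\frac{\omega\tau\bar N}{\theta}\Big)\ge\frac{pT}6.$$
Hence
$$p\le120\epsilon.\tag{11}$$
Without randomization, $p\in\{0,1\}$, and so $p=0$.

**Step 3:** We construct the nonstationary environment. Set
$$V':=\min(V_T,2T/\tau),\quad M:=\lfloor V'/2\rfloor,\quad L:=\lfloor T/(4M)\rfloor,\quad q:=40R/M.$$
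Then $V'/4\le M\le T/\tau$ and $L\ge T/(8M)\ge\tau/8$. Also, $q\ge40c_1$ by (10). Define the integers
$$h_0:=\lceil80\omega q\rceil,\qquad m:=\min(h_0,\lceil\tau\rceil),\qquad h:=m\lceil h_0/m\rceil.$$
For some constant $C_1$, they satisfy
$$80\omega q\le h\le C_1R/M,\qquad h/L\le8C_1\epsilon\le1/32,\qquad\min(h,\tau)\le m\le2\tau.\tag{12}$$

For $1\le i\le M$, let $s_i:=(2i-1)L$. *Cycle* $i$ consists of a *low phase* $(s_i-L,s_i]$ and a *high phase* $(s_i,s_i+L]$. The rewards are deterministic.

- Arms $2,\dots,K$ pay $0$ in low phases and $0.5$ in high phases.
- Arm $1$ pays $0.2$, except in the *spikes* $(s_i+2h,s_i+3h]$, where it pays $0.7$.

The last cycle ends by round $T/2$, and the rewards then stay constant. The variation is at most $2M\le V_T$.

Let $F_i$ be the number of suboptimal pulls in cycle $i$. Each costs at least $0.2$, so $\mathbb E\sum_iF_i\le5R$. Call cycle $i$ *good* if
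$$F_i+F_{i-1}+\dots+F_{i-\ell+1}\le\ell q\quad\text{for all }1\le\ell\le i.\tag{13}$$
We count the other cycles by the covering argument behind the Hardy–Littlewood maximal inequality. Take the last cycle that is not good, remove an interval of cycles that violates (13) for it, and repeat to the left of that interval. The removed intervals are disjoint and cover every cycle that is not good. Their total length is at most $\sum_iF_i/q$, which has expectation at most $M/8$.

Among arms $2,\dots,K$ with positive count, let $k_t$ be the first with the largest weighted mean. Put $k_t=2$ if there is none. Define
$$I_t:=\mathbf 1\{g(0.3,\theta,\xi_t^1)\ge g(0.4,\Lambda-\theta,\xi_t^{k_t})\}.$$
Since $k_t$ is determined by the past, the $I_t$ are independent Bernoulli variables with mean $p$. Divide $(s_i+h,s_i+3h]$ into $2h/m$ *blocks* of length $m$. Call cycle $i$ *quiet* if the sum of $I_t$ over each of its blocks is at most
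$$y:=2000\epsilon m\le m/4.$$

Each cycle is quiet with probability at least $7/8$. This is immediate without randomization, since then $p=0$. If $h=m$, it follows from (11) and Markov's inequality, applied to the two blocks. In the remaining case $m\ge\tau$, and the number of blocks is at most $L/\tau\le T/(V'\tau)\le T/V_T$. As $y\ge6pm$, the Chernoff bound shows that each block fails with probability at most $2^{-y}$. By (10),
$$y\ge2000c_1^2/\epsilon\ge(2000c_1^2/\epsilon_0)\ln(eT/V_T),$$
so a union bound suffices.

The expected number of cycles that are not both good and quiet is thus at most $M/4$. At least $M/2$ cycles have $i>M/2$. With positive probability, one of these is both good and quiet. Fix such an outcome and such a cycle $i$.

**Step 4:** We estimate the weight of the low-phase samples in a round $t\in(s_i+h,s_i+3h]$.

First consider arm $1$. For every integer $a\in[2q,s_i]$, the interval $(s_i-a,s_i]$ contains at least $a/4$ low-phase pulls of arm $1$. Indeed, if $a\le L$, it contains at least $a-q$ of them. Otherwise, let $\ell$ be the largest integer with $(2\ell-1)L\le a$. The interval contains $\ell$ complete low phases, and $a<3\ell L$. By (13), these phases contain at least $\ell(L-q)\ge3\ell L/4$ pulls of arm $1$.

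We have $s_i\ge ML\ge T/8$. So, for each integer $j\in[h,T/32]$, the $j$-th most recent of these pulls has lag at most $4j+3h\le32j$. Therefore the total weight of samples equal to $0.2$ is at least
$$\sum_{j=h}^{\lfloor T/32\rfloor}w_{32j}\ge\frac{\tau}{32}W(32h).\tag{14}$$

Next consider the other arms. Their samples equal to $0$ come from suboptimal pulls in low phases. Those from cycle $i-\ell$ have lag at least $h+2\ell L$. By summation by parts, (13) and (3), their total weight is at most
$$\sum_{\ell=0}^{i-1}F_{i-\ell}\,w_{h+2\ell L}\le q\Big(w_h+\frac{\omega\tau}{2L}\Big)\le\frac{5\omega mq}{h}\le\frac m{16}.\tag{15}$$
Here we used $hw_h\le\min(h,\omega\tau)\le\omega m$ and $h\tau/(2L)\le\min(4h,\tau)\le4m$.

**Step 5:** Let $C_2:=(10^4+8C_1)\omega$. We show that
$$W(32h)<128C_2\epsilon.\tag{16}$$
Suppose not. In the $h/m$ blocks before the spike, every pull of arm $1$ is suboptimal. One of these blocks therefore contains at most $qm/h\le m/4$ such pulls. We claim that, in every round $t$ after this block and up to $s_i+3h$, arm $1$ is selected only if $I_t=1$.

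We argue by induction on $t$. The preceding $m$ rounds meet at most two blocks. By the choice of the initial block, the induction hypothesis and quietness, each of these has so far had at most $m/4$ pulls of arm $1$. Thus at least $m/2$ samples equal to $0.5$ have lag at most $m-1\le\tau$. Their total weight is at least $m/4$. By (15), the pooled weighted mean of arms $2,\dots,K$ is at least $0.4$. Hence $\hat\mu_t^{k_t}\ge0.4$.

Now consider the samples equal to $0.7$. The current spike has produced at most $y$ of them per block. The spike of cycle $i-\ell$ has produced at most $h$, all with lag at least $\ell L$. By (3) and (12), their total weight is at most
$$y\Big(2+\frac{\omega\tau}m\Big)+\frac{h\omega\tau}{L}\le C_2\epsilon\tau.$$
Since (16) fails, (14) shows that the samples equal to $0.2$ have weight at least $4C_2\epsilon\tau\ge\theta$. It follows that
$$\hat\mu_t^1\le0.3,\qquad n_t^1\ge\theta,\qquad n_t^{k_t}\le\Lambda-\theta.$$
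If $I_t=0$, monotonicity of $g$ shows that arm $k_t$ has a strictly larger index than arm $1$. This proves the claim.

Arm $1$ is therefore selected in at most a quarter of the rounds of the spike. Then $F_i\ge3h/4>q$, which contradicts (13). This establishes (16).

For small $\epsilon_0$, (16) and (4) force $32h>\tau/2$. If $V'=2T/\tau$, then (12) gives $h\le2C_1\epsilon\tau$, a contradiction. Thus $V'=V_T$, and (12) gives $V_Th\le4C_1R$. Together with (10) and (16), this yields
$$\Psi_1(\tau)\le\frac T{\sqrt\tau}+32hV_T+TW(32h)\le\big(c_1^{-1}+128C_1+128C_2\big)R.\qquad∎$$

**Remark 1.** The proof also covers indices $\hat\mu+a_tf(n)$, where $f$ is nonincreasing and $a_t\ge0$ is deterministic and nondecreasing. This includes the original policies of [3]. Define $p$ using the index of round $T_0$. Since $f(\theta)\ge f(\Lambda-\theta)$, the comparison that gives $p=1$ persists in later rounds, as Step 2 requires. The comparison that gives $p=0$ holds in all earlier rounds, as Step 5 requires.

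### B. The Price of a Kernel

For fixed $K$, Theorems 4 and 5 show that the best index policy at time scale $\tau$ has worst-case regret $\Theta(\Psi_1(\tau))$. We now optimize the time scale. Let $R^*(w)$ be the infimum of $R_{\rm worst}$ over $\tau\in[1,T]$ and over all index policies with kernel $w$, randomized or not.

**Corollary 6.** *The following statements hold.*

*(i) If $w$ has bounded support, then $R^*(w)=\Theta((KV_T)^{1/3}T^{2/3})$, with constants depending only on $w$.*

*(ii) If $w$ has unbounded support, then $R^*(w)/(V_T^{1/3}T^{2/3})\to\infty$ as $V_T/T\to0$.*

*(iii) If $w(u)=2^{-u^\beta}$ with $\beta>0$, then $R^*(w)=\Theta\big(V_T^{1/3}T^{2/3}\ln^{1/(3\beta)}(T/V_T)\big)$.*

*(iv) If $w(u)=\min(1,u^{-\alpha})$ with $\alpha>1$, then $R^*(w)=\Theta\big(V_T^{\frac{\alpha-1}{3\alpha-2}}T^{\frac{2\alpha-1}{3\alpha-2}}\big)$.*

*In (iii) and (iv), the constants depend only on $w$ and $K$. Kernel UCB attains all the upper bounds.*

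*Proof.* Write $\nu:=V_T/T\le1/2$. For (i), suppose that $w$ vanishes beyond $u_0$. Take $\tau=K^{1/3}\nu^{-2/3}$ and $h=u_0\tau$ in (1), and apply Theorem 4 and Lemma 1.

For the other lower bounds, it suffices to bound $\epsilon:=\Psi_1(\tau)/T$ uniformly in $\tau$, since the term $T/\ln(e/\nu)$ in Theorem 5 is already large enough. We may assume $\epsilon<1/4$. Let $h$ attain the minimum in $\Psi_1(\tau)$, and put $u:=h/\tau$. Then $\tau\ge\epsilon^{-2}$, $h\le\epsilon/\nu\le T/2$ and $W(h)\le\epsilon$. With (4), these give
$$1/2<u\le\epsilon^3/\nu,\qquad u\,w(2u)\le W(h)\le\epsilon.\tag{17}$$
In particular,
$$w(2\epsilon^3/\nu)\le2\epsilon.\tag{18}$$

If $\epsilon\le A\nu^{1/3}$ along a sequence with $\nu\to0$, then (18) gives $w(2A^3)=0$. This proves (ii).

In (iii), either $\epsilon>\nu^{1/4}$, or (18) gives $(2\epsilon^3/\nu)^\beta\ge\frac18\log_2(1/\nu)$. Each alternative implies the lower bound. In (iv), (17) gives $(\epsilon^3/\nu)^{1-\alpha}\le2^\alpha\epsilon$, that is, $\epsilon^{3\alpha-2}\ge2^{-\alpha}\nu^{\alpha-1}$.

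For the upper bounds, let $\bar\epsilon=(\nu\ln^{1/\beta}(e/\nu))^{1/3}$ in (iii) and $\bar\epsilon=\nu^{(\alpha-1)/(3\alpha-2)}$ in (iv). We may assume $\bar\epsilon\le1$. Take $\tau=\bar\epsilon^{-2}\in[1,T]$ and $h=A\bar\epsilon/\nu$. Then $h/\tau$ equals $A\ln^{1/\beta}(e/\nu)$ in (iii) and $A\bar\epsilon^{-1/(\alpha-1)}$ in (iv). For a sufficiently large $A$ depending on $w$, we get $W(h)=O(\bar\epsilon)$ in both cases. Theorem 4 then gives regret $O(\bar\epsilon T)$. ∎

For discounting, we also obtain bounds with absolute constants.

**Corollary 7.** *With the discount factor (2), every index policy, including D-UCB, has worst-case regret at least*
$$c\,(KV_T)^{1/3}T^{2/3}\ln\frac{T}{KV_T},$$
*even for rewards in $[0,1]$. With a suitable discount factor, Kernel UCB has worst-case regret at most $C(KV_T)^{1/3}T^{2/3}\ln^{1/3}(T/V_T)$.*

*Proof.* Let $\tau_0:=K^{1/3}(T/V_T)^{2/3}\in[2,T/2]$. The time scale corresponding to (2) satisfies $\tau_0/2\le\tau\le\tau_0$. Hence $x:=V_T\tau/T$ lies between $\frac12(KV_T/T)^{1/3}$ and $(KV_T/T)^{1/3}\le1$.

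If $h\ge\frac\tau2\log_2(1/x)$, then $V_Th\ge\frac12Tx\ln(1/x)$. Otherwise, $h/\tau+1\le2/x\le T/\tau$, and so
$$W(h)\ge2^{-h/\tau-1}\ge\tfrac12\sqrt x\ge\tfrac12x\ln(1/x).$$
Thus $\Psi_1(\tau)\ge\frac12Tx\ln(1/x)$, and Theorem 5 proves the first claim.

For the second, put $\ell:=\log_2(T/V_T)$, $\tau:=K^{1/3}(T/(\ell V_T))^{2/3}\in[1,T]$ and $h:=\ell\tau$. Then $KTW(h)\le KV_T/\ln2$. Since $KV_T\le(KV_T)^{1/3}T^{2/3}$, Theorem 4 gives the claim. ∎

In particular, the D-UCB bound of [6] is of the exact order whenever $KV_T\le T^{1-a}$ for a fixed $a>0$.

## VI. Order-Optimal Discounting by Replay

Theorem 5 relies on the fact that a large count never makes an arm more attractive. We now keep the discounted statistics but give up this property. An arm that has been selected often will continue to be selected for a while, whatever its mean. A similar tendency to repeat past choices is used to model habits in behavioral science [15]. Here it ensures that fresh samples displace old ones while the count of an arm is falling.

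> **Algorithm 2: Discounted UCB with Replay**
>
> **Input:** $V_T$ and $T$.
>
> **Set:** $\tau=K^{1/3}(T/V_T)^{2/3}$, $\gamma=2^{-1/\tau}$, $\eta=1-\gamma$, $B=\sqrt{\tau/K}$, and $n^k=S^k=0$ for all $k$.
>
> In each round $t$:
>
> 1. Replay arm $k$ with probability $\eta n^k/2$, for $k=1,\dots,K$. With the remaining probability, pick an arm that maximizes $(S^k+4B+2)/n^k$.
> 2. For every $k$, set $n^k\leftarrow\gamma n^k$ and $S^k\leftarrow\gamma S^k$.
> 3. Add $1$ to $n^{\varphi_t}$, and add $\operatorname{sat}(X_t^{\varphi_t},B)$ to $S^{\varphi_t}$.

The replay probabilities sum to at most $1/2$, because $\sum_kn^k\le1/\eta$. We also have $K\le\tau\le T$ and $\eta\ge1/(2\tau)$.

The samples of arm $k$ taken up to round $u$ have total weight $\gamma^{t-1-u}n_{u+1}^k$ in round $t$. The following lemma shows that, under replay, this weight decays geometrically even relative to the arm's own count.

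**Lemma 8.** *Under Algorithm 2, for every arm $k$ and all $u<t$,*
$$\mathbb E\bigg[\frac{\gamma^{t-1-u}n_{u+1}^k}{n_t^k+1}\bigg]\le e^{-\eta(t-1-u)/2}.$$

*Proof.* Condition on the history before a round $s$, and write $n=n_s^k$. Arm $k$ is selected with some probability $p\ge\eta n/2$. The conditional expectation of $\gamma(n+1)/(n_{s+1}^k+1)$ equals
$$\Big(1-\frac{\eta}{\gamma n+1}\Big)\Big(1-\frac p{\gamma n+2}\Big)\le\exp\Big(-\frac{\eta+\eta n/2}{n+2}\Big)=e^{-\eta/2}.$$
Apply this for $s=t-1,\dots,u+1$, and use $n_{u+1}^k/(n_{u+1}^k+1)\le1$. ∎

**Theorem 9.** *Under Assumption 1, Algorithm 2 satisfies*
$$R_{\rm worst}\le C(KV_T)^{1/3}T^{2/3}$$
*for an absolute constant $C$.*

*Proof.* We bound the two kinds of rounds separately.

**Step 1:** For the rounds without replay, we use Lemma 3 with $D=2$. Since $G_t^k\le2n_t^k$,
$$\frac{(G_t^k-2)^+}{n_t^k}\le\frac{G_t^k}{n_t^k+1}.$$
Using $d(s,t)\le\sum_{u=s}^{t-1}v_u$ and exchanging sums gives
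$$G_t^k\le\sum_{u<t}v_u\gamma^{t-1-u}n_{u+1}^k.$$
Lemma 8, applied to the arm $\kappa_t$, now yields
$$\sum_t\mathbb E[b_t]\le\frac{V_T}{1-e^{-\eta/2}}\le8\tau V_T.$$
Moreover, $\Gamma\le V_T\sum_{j\ge0}\gamma^j(1+j/\tau)\le6\tau V_T$ and $KTD/\tau\le2T\sqrt{K/\tau}$. These rounds therefore contribute at most $C(T\sqrt{K/\tau}+\tau V_T)$ to the regret.

**Step 2:** The replay rounds contribute
$$\frac\eta2\,\mathbb E\sum_t\sum_kn_t^kr_t^k=\frac\eta2\,\mathbb E\sum_{s<t\le T}\gamma^{t-1-s}r_t^{\varphi_s}.$$
Since $r_t^{\varphi_s}\le r_s^{\varphi_s}+2\sum_{u=s}^{t-1}v_u$, this is at most
$$\frac{R_T}2+\eta\sum_uv_u\sum_{s\le u<t}\gamma^{t-1-s}\le\frac{R_T}2+\frac{V_T}\eta\le\frac{R_T}2+2\tau V_T.$$
Adding the two contributions and rearranging gives $R_T\le C(T\sqrt{K/\tau}+\tau V_T)$. For the chosen $\tau$, both terms in parentheses equal $(KV_T)^{1/3}T^{2/3}$. ∎

By Lemma 1, Algorithm 2 is order-optimal in $K$, $V_T$ and $T$ simultaneously. Its rule is the same in every round, it never resets, and its state consists of $2K$ numbers. Discounted counts and sums thus retain enough information for minimax optimality. The loss in Corollary 6(iii) arises from using them through an index.

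## VII. Conclusion

For a fixed number of arms, we determined the best regret of index policies for every forgetting kernel. The minimax order is attainable exactly when the kernel eventually discards old samples completely. For exponential discounting, replay removes the loss and also accommodates heavy-tailed rewards.

Several questions remain. For kernels with unbounded support, our upper and lower bounds do not match in their dependence on $K$; for optimally tuned discounting they differ by a factor of order at most $K^{1/3}$. Thompson sampling with two-sided perturbations is not monotone in the count, so Theorem 5 does not cover it. Finally, our analysis of replay uses the recursion of the exponential kernel, and it would be interesting to know which power-law kernels admit a similar remedy.
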